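\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\mathbf{B}}

\begin{document}

\title{Covert Communication over Generalized Gaussian Noise\\ with Memory: A Threshold at Shape Parameter $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider covert communication over $n$ uses of an additive channel whose noise vector has density proportional to $\exp(-\|\B z\|_p^p)$, where $\B$ is any matrix of rank $n$. The model contains both colored Gaussian noise and memoryless generalized Gaussian noise. The receiver and the eavesdropper see the same output, the key is unlimited, and covertness is measured by relative entropy. We prove that the square-root law holds for all $\B$ if, and only if, $p>3/2$. The covert throughput of the least favorable $\B$ has order $\sqrt{n/\ln n}$ for $p=3/2$ and order $n^{(2p-1)/(2p+1)}$ for $1/2<p<3/2$. It is $O(\ln n)$ for $p=1/2$ and bounded for $p<1/2$. The same statements hold, with high probability, for a Gaussian random matrix with $\lceil an\rceil$ rows, for any $a>1$. We also show that the scaling constant never exceeds $\sqrt{2/p}$, and that the spherically symmetric limit of the model attains this value for every $p>0$.
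\end{abstract}

\section{Introduction}

In covert communication, a sender must deliver a message while the channel output remains statistically close to pure noise. On the additive white Gaussian noise channel, and on discrete memoryless channels outside some degenerate cases, the largest such message over $n$ channel uses has order $\sqrt n$ nats \cite{bash,wwz,bloch}. This is the \emph{square-root law}, and its normalized leading coefficient is denoted by $L$.

Bouette, Luzzi, and Wang \cite{blw} examined how this law depends on the noise in two separate ways. For Gaussian noise, they showed that memory has no effect: $L=1$ for every invertible covariance matrix. For memoryless generalized Gaussian noise of shape $p$, they showed that $L\le\sqrt{2/p}$, with equality when $p\le1$. They also observed that the second result is preserved when an invertible linear map is applied to the noise. Their later work \cite{blw2} bounds $L$ for general memoryless noise, under integrability conditions, in terms of the variance of the log-density. These results suggest that memory is harmless and that impulsive noise, with small $p$, is good for the sender.

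We show that both suggestions fail when the two features are combined. Consider the noise density
\begin{equation}\label{eq:B}
f(z)\propto\exp\left(-\|\B z\|_p^p\right),\qquad z\in\R^n,
\end{equation}
where $\B$ is an $m\times n$ matrix of rank $n$. The cases treated in \cite{blw} are $p=2$ and $m=n$, in which a linear map makes the noise memoryless. For $m>n$ and $p\ne2$, such a map generally does not exist, and we know of no earlier result on covert communication. The family includes the generalized Gaussian Markov random fields of \cite{bouman}. Our answer is expressed through
\begin{equation}\label{eq:r}
r_p(n)\triangleq
\begin{cases}
\sqrt n, & p>3/2,\\
\sqrt{n/\ln n}, & p=3/2,\\
n^{(2p-1)/(2p+1)}, & 1/2<p<3/2,\\
\ln n, & p=1/2,\\
1, & 0<p<1/2.
\end{cases}
\end{equation}
For $p>1/2$, a constant multiple of $r_p(n)$ nats can be sent covertly, with a constant that does not depend on $\B$ or $m$ (Theorem~\ref{thm:lower}). For every $p>0$, no more than $O(r_p(n))$ nats can be sent when the range of $\B$ satisfies a restricted isometry condition (Theorems~\ref{thm:upper} and~\ref{thm:spread}). A typical Gaussian matrix with $1.01n$ rows satisfies this condition for large $n$. For Laplace-type noise ($p=1$), one percent more rows thus lowers the throughput from order $\sqrt n$ to order $n^{1/3}$. For $p<1/2$ it leaves a bounded number of nats.

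Dependence in the noise was known to break the square-root law in the opposite direction, when it leaves the eavesdropper unsure of the noise level \cite{lee,sobers}. The mechanism here is different. Each coordinate of $\B Z$ has a density with a singularity at the origin, and a small input blurs this singularity. When $\B$ is square, the sender can leave almost all coordinates untouched. When $\B$ is tall and generic, every input disturbs a constant fraction of them, and we show that the eavesdropper can detect this in spite of the dependence between coordinates.

We use several ideas from other areas. Lewis' position for subspaces of $L_p$ \cite{lewis,sz} takes the place of whitening. The fact that a random subspace contains no nearly sparse vector goes back to Kashin \cite{kashin}. Gaussian mixtures were used to study sections of $\ell_p$ balls in \cite{ent}. The scale $n^{-1/(2p+1)}$ is familiar from the estimation of the location of a cusp \cite{rao}.

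Section~\ref{sec:setup} defines the model. Section~\ref{sec:all} proves the bounds that hold for every memory, Section~\ref{sec:spread} proves the matching converse, and Section~\ref{sec:future} lists what remains open.

\section{General Setup}\label{sec:setup}

We use the communication model of \cite{blw}. The channel is
\begin{equation}\label{eq:channel}
Y=X+Z,\qquad X,Y,Z\in\R^n,
\end{equation}
and both the receiver and the eavesdropper observe $Y$. A secret key of unrestricted length selects an encoder and a decoder for a uniform message from a set $\mathcal M$. The message, the key, and $Z$ are independent, and all parties know the law of $Z$. There is no power constraint and no feedback. For a given $\delta>0$, the code is covert if
\begin{equation}\label{eq:covert}
\KL(P_Y\|P_Z)\le\delta,
\end{equation}
where $P_Y$ is averaged over the message and the key. For $\epsilon\in(0,1)$, let $K_n(\delta,\epsilon)$ be the largest $\ln|\mathcal M|$ among covert codes with average error probability at most $\epsilon$. Given a noise law for each $n$, put
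\begin{equation}
L\triangleq\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}}.
\end{equation}

We write $|\cdot|$ for the Euclidean norm, $z_u=\ip uz$ for a unit vector $u$, and $V(t)=|t|^p$. The noise density is
\begin{equation}\label{eq:noise}
f(z)\propto e^{-H(z)},\qquad H(z)=\int|z_u|^p\,\mu(\mathrm du),
\end{equation}
where $\mu$ is a finite measure on the unit sphere whose support spans $\R^n$. Finitely supported measures give exactly the densities \eqref{eq:B}. The uniform measure gives $H(z)\propto|z|^p$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$ and, in Section~\ref{sec:spread}, on the parameter $\eta$ defined there.

Four elementary facts will be used repeatedly. First, an invertible linear change of coordinates preserves the form \eqref{eq:noise}. As in the proof of \cite[Theorem 1]{blw}, it also preserves $K_n$, because it can be applied to $X$, $Y$, and $Z$ simultaneously.

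Second, homogeneity gives $\int e^{-\theta H}=\theta^{-n/p}\int e^{-H}$ for $\theta>0$. Hence $H(Z)$ has the gamma distribution with mean and variance $n/p$.

Third, $I(X;Y)=\E[\ln(f(Z)/f(Y))]-\KL(P_Y\|P_Z)$. By Fano's inequality, any code with error probability at most $\epsilon$ therefore satisfies
\begin{equation}\label{eq:fano}
(1-\epsilon)\ln|\mathcal M|-\ln2\le I(X;Y)\le\E H(Y)-\E H(Z).
\end{equation}

Fourth, for $0<p<2$ there is $b_p>0$ with $|t|^p=b_p\int_0^\infty(1-\cos\xi t)\xi^{-1-p}\dd\xi$. If $U$ is a symmetric real random variable with characteristic function $\hat g$, it follows that
\begin{equation}\label{eq:fourier}
\E|U+x|^p=b_p\int_0^\infty\bigl(1-\hat g(\xi)\cos\xi x\bigr)\xi^{-1-p}\dd\xi,\qquad x\in\R.
\end{equation}

\section{Noise With Arbitrary Memory}\label{sec:all}

\subsection{An upper bound}

The moment argument behind \cite[Theorem 2]{blw} needs only homogeneity.

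\begin{theorem}\label{thm:upper}
For every $p>0$ and every noise \eqref{eq:noise}, condition \eqref{eq:covert} implies
\begin{equation}\label{eq:energy}
\E H(Y)-\E H(Z)\le\sqrt{2n\delta/p}+\delta.
\end{equation}
Consequently $(1-\epsilon)K_n(\delta,\epsilon)\le\sqrt{2n\delta/p}+\delta+\ln2$, and $L\le\sqrt{2/p}$.
\end{theorem}

\begin{IEEEproof}
For $0<\theta<1$, the Donsker--Varadhan inequality gives
\[
\theta\,\E H(Y)\le\delta-\frac np\ln(1-\theta)\le\delta+\frac np\left(\theta+\frac{\theta^2}{2(1-\theta)}\right).
\]
Choose $\theta/(1-\theta)=\sqrt{2p\delta/n}$ to obtain \eqref{eq:energy}, and then apply \eqref{eq:fano}.
\end{IEEEproof}

\subsection{A lower bound for $p>1/2$}

\begin{theorem}\label{thm:lower}
For $p>1/2$ and $\delta>0$ there is $c(p,\delta)>0$ such that, for every $\epsilon\in(0,1)$, every $n\ge n_0(p,\delta,\epsilon)$, and every noise \eqref{eq:noise},
\begin{equation}
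K_n(\delta,\epsilon)\ge c(p,\delta)\,r_p(n).
\end{equation}
For $p>3/2$, $L$ is bounded below by a positive constant that depends only on $p$.
\end{theorem}

The proof uses a Gaussian codebook in suitable coordinates. It rests on three lemmas, which deal with covertness, decoding, and the choice of coordinates.

For fixed $n$ and $\mu$, the density $f$ is bounded by a stretched exponential in $|z|$, so the densities of the variables $Z_u$ are bounded uniformly in $u$. When $p>1/2$, the function $V'$ is locally square integrable. The weak gradient $\nabla H(z)=\int V'(z_u)\,u\,\mu(\mathrm du)$ therefore has finite second moment under $f$, and under every Gaussian smoothing of $f$. Let $N$ be a standard Gaussian vector independent of $Z$, and define
\begin{gather*}
Y^{(t)}=Z+\sqrt t\,N,\qquad \Phi(t)=\E H(Y^{(t)}),\qquad
\mathbf J=\E\bigl[\nabla H(Z)\nabla H(Z)^{\mathsf T}\bigr],\qquad J=\operatorname{tr}\mathbf J,\\
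\alpha(t)=2\Phi'(t)-J,\qquad \beta(t)=\E\bigl|\nabla H(Y^{(t)})-\nabla H(Z)\bigr|^2.
\end{gather*}

\begin{lemma}\label{lem:heat}
Whenever $J$ and $\beta$ are finite, $|\alpha(t)|\le\sqrt{J\beta(t)}$ for $t>0$, and
\begin{equation}\label{eq:heat}
\KL(P_{Y^{(\rho)}}\|P_Z)\le\frac12\int_0^\rho\bigl(\alpha(t)+\beta(t)\bigr)\dd t,\qquad\rho>0.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The density $f_t$ of $Y^{(t)}$ satisfies $\partial_tf_t=\frac12\Delta f_t$. Convolving $\nabla f=-f\nabla H$ with the Gaussian kernel gives the classical identity \cite{blachman}
\[
-\nabla\ln f_t(Y^{(t)})=\E\bigl[\nabla H(Z)\,\big|\,Y^{(t)}\bigr].
\]
Thus $2\Phi'(t)=-\int\ip{\nabla H}{\nabla f_t}=\E\ip{\nabla H(Y^{(t)})}{\nabla H(Z)}$, and the first claim follows from the Cauchy--Schwarz inequality.

Since conditional expectation minimizes the mean squared error, the Fisher information $J_t$ of $f_t$ satisfies
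\[
J_t=J-\E\bigl|\nabla H(Z)-\E[\nabla H(Z)|Y^{(t)}]\bigr|^2\ge J-\beta(t).
\]
Let $h$ denote differential entropy. De Bruijn's identity \cite{stam} states that $\frac{\mathrm d}{\mathrm dt}h(Y^{(t)})=J_t/2$ for $t>0$. Together with $h(Y^{(t)})\ge h(Z)$, it yields $h(Y^{(\rho)})-h(Z)\ge\frac12\int_0^\rho(J-\beta(t))\dd t$. Insert this into
\[
\KL(P_{Y^{(\rho)}}\|P_Z)=\Phi(\rho)-\Phi(0)-\bigl(h(Y^{(\rho)})-h(Z)\bigr)
\]
to obtain \eqref{eq:heat}.
\end{IEEEproof}

\begin{lemma}\label{lem:decode}
Let $F\colon\R^n\to\R^n$ be measurable with $|F|\le\sqrt n$, and let $\gamma>0$. A random code with independent codewords distributed as $X\sim\mathcal N(0,\rho\mathbf I)$ can be decoded with error probability at most
\[
\PP\bigl\{\ip X{F(X+Z)}<\gamma n\rho\bigr\}+|\mathcal M|\,e^{-\gamma^2n\rho/2}.
\]
\end{lemma}

\begin{IEEEproof}
The decoder looks for a unique codeword $x$ with $\ip x{F(Y)}\ge\gamma n\rho$. For a codeword that was not sent, this inner product is, given $Y$, a centered Gaussian variable with variance at most $n\rho$. The Gaussian tail bound and the union bound complete the proof.
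\end{IEEEproof}

Call a measure $\nu$ on the unit sphere \emph{isotropic} if $\int uu^{\mathsf T}\nu(\mathrm du)=\mathbf I$. Such a measure has mass $n$. Testing against a unit vector and using the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:iso}
\left|\int G(u)\,u\,\nu(\mathrm du)\right|^2\le\int G(u)^2\,\nu(\mathrm du).
\end{equation}
This inequality reduces our estimates to one-dimensional marginals, so that no independence is needed. Let $e_p(t)$ equal $t^{p-1/2}$, $t\ln(1/t)$, or $t$ according as $p<3/2$, $p=3/2$, or $p>3/2$.

\begin{lemma}\label{lem:position}
Let $p>1/2$. After an invertible linear change of coordinates, the following hold.
\begin{enumerate}
\item $\alpha(t)+\beta(t)\le Cn\,e_p(t)$ for $0<t\le1/2$.
\item There is an isotropic measure $\nu$ such that $\nu\{u:|z_u|\le C_0\}\ge n/2$ whenever $H(z)\le2n/p$. Here $C_0$ depends only on $p$.
\end{enumerate}
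\end{lemma}

\begin{IEEEproof}
\emph{Case $1/2<p<2$.} We choose coordinates in which $\mu$ itself is isotropic \cite{lewis,sz}. To find them, minimize $\int|\mathbf A^{\mathsf T}u|^p\mu(\mathrm du)$ over $\det\mathbf A=1$. A minimizer exists because the support of $\mu$ spans $\R^n$. After replacing $H(z)$ by $H(\mathbf Az)$, the identity is a minimizer. Stationarity then gives $\int\ip u{\mathbf Mu}\mu(\mathrm du)=0$ for all traceless $\mathbf M$, so a dilation makes $\mu$ isotropic. With $\nu=\mu$, part 2 is Markov's inequality.

We next show that the marginal densities are bounded independently of $n$ and $\mu$. Let $J_*<\infty$ be the largest eigenvalue of $\mathbf J$. For smooth $\psi$ with $\psi$ and $\psi'$ bounded, integration by parts gives
\begin{equation}\label{eq:stein}
\E[\psi(Z_u)\nabla H(Z)]=\E[\psi'(Z_u)]\,u.
\end{equation}
Hence $|\E\psi'(Z_u)|\le\|\psi\|_\infty\sqrt{J_*}$, so the density of $Z_u$ is at most $\sqrt{J_*}$. For fixed $0\le q<1$, this implies $\E|Z_u|^{-q}\le C_qJ_*^{q/2}$.

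By approximation in $L^2$, the left side of \eqref{eq:stein} is parallel to $u$ also for $\psi=V'$. Write it as $\kappa_uu$. Then
\begin{equation}\label{eq:J}
\mathbf J=\int\kappa_u\,uu^{\mathsf T}\mu(\mathrm du).
\end{equation}
For $p\le1$, the Cauchy--Schwarz inequality gives $\kappa_u\le p\,(J_*\E|Z_u|^{2p-2})^{1/2}\le CJ_*^{1-p/2}$. For $p>1$, we have $\kappa_u=p(p-1)\E|Z_u|^{p-2}\le CJ_*^{1-p/2}$ as well. Since $\mu$ is isotropic, \eqref{eq:J} yields $J_*\le CJ_*^{1-p/2}$. Thus $J_*\le C$, and every $Z_u$ has density at most $C$.

For $|z|>2|x|$ we have $|V'(z+x)-V'(z)|\le C|x||z|^{p-2}$. On $|z|\le2|x|$ we integrate the squares of the two terms separately. The density bound then gives
\[
\E|V'(Z_u+x)-V'(Z_u)|^2\le C|x|^{2p-1}+Cx^2\left(1+\int_{\min\{2|x|,1\}}^1z^{2p-4}\dd z\right).
\]
The average of the right side over $x\sim\mathcal N(0,t)$ is at most $Ce_p(t)$. By \eqref{eq:iso}, $\beta(t)\le Cn\,e_p(t)$.

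Finally, $e^{-H}$ is the characteristic function of a symmetric $p$-stable vector, so its Fourier transform is nonnegative. The characteristic function $\hat g_u$ of $Z_u$ is therefore nonnegative. By \eqref{eq:fourier},
\[
\Phi(t)=b_p\int\!\!\int_0^\infty\bigl(1-\hat g_u(\xi)e^{-t\xi^2/2}\bigr)\xi^{-1-p}\dd\xi\,\mu(\mathrm du)
\]
is concave. Thus $\alpha$ is nonincreasing, and $\alpha(0+)=0$ by Lemma~\ref{lem:heat}. Hence $\alpha\le0$, which proves part 1.

\emph{Case $p\ge2$.} Choose coordinates in which $\mathbf J=\mathbf I$. Formula \eqref{eq:J} holds with $\kappa_u=\E V''(Z_u)$, so $\nu(\mathrm du)=\kappa_u\mu(\mathrm du)$ is isotropic. Let $\sigma_u^2=\E Z_u^2$. From $1=\E[Z_u\ip u{\nabla H(Z)}]$ we get $\sigma_u\ge1$.

The variables $Z_u$ and $Y_u^{(t)}$ have even log-concave densities. Such a density $g$, scaled to unit variance, satisfies $g(z)\le Ce^{-c|z|}$ on $\R$ and $g\ge c$ on $[-c,c]$, with absolute constants \cite[Section 5]{lv}. In particular, $\E|Z_u|^q$ is comparable to $\sigma_u^q$ for each fixed $q\ge0$, and $\kappa_u$ is comparable to $\sigma_u^{p-2}$.

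Since $|V'(z+x)-V'(z)|\le C|x|(|z|+|x|)^{p-2}$, we obtain from \eqref{eq:iso}
\[
\beta(t)\le\int\kappa_u^{-2}\,\E\bigl|V'(Y_u^{(t)})-V'(Z_u)\bigr|^2\,\nu(\mathrm du)\le Cnt.
\]
Integration by parts gives $\alpha(t)=\int\bigl(\E V''(Y^{(t)}_u)-\E V''(Z_u)\bigr)\mu(\mathrm du)$, which vanishes for $p=2$. Suppose that $q=p-2>0$. A unit-variance density $g$ as above satisfies $\int|z|^{q-1}|g'(z)|\dd z\le C$. Indeed, concavity of $\ln g$ bounds $|g'|$ on $[-c/2,c/2]$, and on the two remaining half-lines $g$ is monotone and we can integrate by parts. For the density $g_{u,t}$ of $Y_u^{(t)}$, the heat equation and scaling now give
\[
\frac{\mathrm d}{\mathrm dt}\E|Y_u^{(t)}|^q=\frac q2\int|z|^{q-1}|g_{u,t}'(z)|\dd z\le C(\sigma_u^2+t)^{q/2-1}\le C\kappa_u.
\]
Hence $\alpha(t)\le Cnt$, which proves part 1. For part 2, use $z_u^2\le\sigma_u^2+\sigma_u^{2-p}|z_u|^p$ to get
\[
\int z_u^2\,\nu(\mathrm du)\le C\bigl(\E H(Z)+H(z)\bigr)\le Cn,
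\]
and apply Markov's inequality.
\end{IEEEproof}

\vspace{2mm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Work in the coordinates of Lemma~\ref{lem:position}. Let the key select independent $\mathcal N(0,\rho\mathbf I)$ codewords, where $\rho=c'r_p(n)/n$. By Lemmas~\ref{lem:heat} and~\ref{lem:position},
\[
\KL(P_Y\|P_Z)\le Cn\rho\,e_p(\rho).
\]
This is at most $\delta$ for large $n$ if $c'=c'(p,\delta)$ is small enough. For $p>3/2$ we may take $c'=\sqrt{\delta/C}$. Note that $\rho\to0$ and $n\rho\to\infty$.

For decoding, take $F(y)=\int\tanh(y_u)\,u\,\nu(\mathrm du)$. By \eqref{eq:iso}, $|F|\le\sqrt n$. Let $\mathcal U=\{u:|Z_u|\le C_0\}$. As $\tanh$ is increasing, with derivative bounded below on $[-C_0-1,C_0+1]$,
\begin{align*}
\ip X{F(X+Z)}&=\ip X{F(Z)}+\int X_u\bigl(\tanh(Z_u+X_u)-\tanh Z_u\bigr)\nu(\mathrm du)\\
&\ge\ip X{F(Z)}+c\int_{\mathcal U}X_u^2\,\nu(\mathrm du)-c\int X_u^4\,\nu(\mathrm du).
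\end{align*}
The first term has mean zero and variance at most $n\rho$. The last integral has mean $3n\rho^2$. With probability $1-O(1/n)$ we have $H(Z)\le2n/p$, and thus $\nu(\mathcal U)\ge n/2$. Given such a $Z$, the middle integral is a quadratic form in $X$ whose matrix lies between $0$ and $\mathbf I$. Its mean is at least $n\rho/2$ and its variance is at most $2n\rho^2$.

Consequently $\ip X{F(X+Z)}\ge\gamma n\rho$ with probability tending to one, uniformly in $\mu$, for some $\gamma=\gamma(p)>0$. By Lemma~\ref{lem:decode}, the error probability tends to zero with $|\mathcal M|=\lceil e^{\gamma^2n\rho/4}\rceil$.
\end{IEEEproof}

\subsection{A noise that attains the upper bound}

For memoryless noise, \cite{blw} shows that $\sqrt{2/p}$ is attained when $p\le1$ or $p=2$. With memory it is attained for every $p$.

\begin{theorem}\label{thm:sphere}
For every $p>0$, the noise with density proportional to $e^{-|z|^p}$ has $L=\sqrt{2/p}$.
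\end{theorem}

\begin{IEEEproof}
Only achievability is needed. Rescale so that $H=(n/p)U^{p/2}$, where $U(z)=|z|^2/n$. Direct differentiation gives
\begin{align*}
\Delta^2H&=n^{-1}(p-2)(n+p-2)(n+p-4)\,U^{p/2-2},\\
|\nabla^2H(y)\,v|^2&=U(y)^{p-2}\left(|v|^2+p(p-2)\ip yv^2/|y|^2\right).
\end{align*}
For large $n$ the singularities at the origin are integrable and $J$ is finite, whatever the value of $p$.

Let $\rho=O(n^{-1/2})$. The following limits are uniform in $t\in[0,\rho]$. Since $H(Z)$ is gamma distributed, $U(Y^{(t)})\to1$ and $\ip{Y^{(t)}}N/n\to0$ in probability. Every fixed positive moment of $U(Y^{(t)})$ stays bounded. So does every fixed negative moment, because Anderson's inequality \cite{anderson} gives $\PP\{|Y^{(t)}|\le r\}\le\PP\{|Z|\le r\}$ for all $r$. By uniform integrability,
\begin{align*}
\alpha(t)&=\E\Delta H(Y^{(t)})-\E\Delta H(Z)=\frac12\int_0^t\E\Delta^2H(Y^{(t')})\dd t'=\left(\frac p2-1+o(1)\right)nt,\\
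\beta(t)&\le t\sup_{t'\le t}\E\bigl|\nabla^2H(Y^{(t')})N\bigr|^2=(1+o(1))\,nt.
\end{align*}
Lemma~\ref{lem:heat} gives $\KL(P_{Y^{(\rho)}}\|P_Z)\le(p+o(1))n\rho^2/8$. So the Gaussian code with $\rho=\gamma\sqrt{8\delta/(pn)}$ is covert for large $n$, for any fixed $\gamma\in(0,1)$.

With $F(y)=\sqrt n\,y/|y|$, the ratio $\ip X{F(X+Z)}/(n\rho)$ tends to one in probability. By Lemma~\ref{lem:decode}, we can send $\gamma^3n\rho/2=\gamma^4\sqrt{2n\delta/p}$ nats with vanishing error probability. Let $\gamma\uparrow1$.
\end{IEEEproof}

\section{Noise With Spread Memory}\label{sec:spread}

We now show that the order in Theorem~\ref{thm:lower} cannot be improved.

\begin{definition}
Let $\B$ be an $m\times n$ matrix of rank $n$, and let $\Pi$ be the orthogonal projection of $\R^m$ onto its range. For $\eta>0$, we call $\B$ \emph{$\eta$-spread} if
\begin{equation}\label{eq:rip}
\eta|v|^2\le|\Pi v|^2\le(1-\eta)|v|^2
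\end{equation}
for every $v\in\R^m$ with at most $\eta m$ nonzero entries.
\end{definition}

Typical tall matrices are spread. Let $m=\lceil an\rceil$ with $a>1$, and let $\B$ have independent standard Gaussian entries, so that its range is a uniformly random subspace. The restricted isometry theorem \cite[Theorem 5.2]{baraniuk}, applied with the concentration bound for random projections \cite[Lemma 2.2]{dg}, gives the following. For each $\theta\in(0,1)$ there is $\eta_0>0$ such that, with probability $1-e^{-\Omega(n)}$,
\[
(1-\theta)\frac nm|v|^2\le|\Pi v|^2\le(1+\theta)\frac nm|v|^2
\]
for all $v$ with at most $\eta_0m$ nonzero entries. Taking $1+\theta<a$ gives \eqref{eq:rip} for some $\eta=\eta(a)$. The matrix is drawn once and is known to all parties.

\begin{theorem}\label{thm:spread}
Let $0<p\le3/2$, $\eta>0$, $\delta>0$, and $\epsilon\in(0,1)$. There are $C'$ and $n_0$, depending only on these four numbers, such that for $n\ge n_0$ and every $\eta$-spread matrix $\B$, the noise \eqref{eq:B} satisfies
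\begin{equation}
K_n(\delta,\epsilon)\le C'r_p(n).
\end{equation}
In particular, $L=0$ for every sequence of $\eta$-spread matrices.
\end{theorem}

In the rest of this section we use $\B$ to identify $\R^n$ with its range $E\subset\R^m$. Thus $X,Y,Z$ lie in $E$, their coordinates are indexed by $i=1,\dots,m$, and $H(z)=\sum_i|z_i|^p$. We take $n$ large throughout. Applying \eqref{eq:rip} to the coordinate vectors and summing gives $n\le m\le n/\eta$.

If $x\in E$ and $x_T$ is its restriction to a set $T$ of at most $\eta m$ coordinates, then $|x_T|^2=\ip x{\Pi x_T}\le\sqrt{1-\eta}\,|x||x_T|$. So the coordinates outside $T$ carry energy at least $\eta|x|^2$. For $s>0$, either more than $\eta m$ coordinates satisfy $|x_i|>s$, or we can take these coordinates as $T$. In both cases,
\begin{equation}\label{eq:dense}
\sum_i\min\{x_i^2,s^2\}\ge\eta\min\{ms^2,|x|^2\},\qquad x\in E.
\end{equation}

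Let $k(\xi)=\int e^{-|t|^p}\cos(\xi t)\dd t$, which is a multiple of the symmetric $p$-stable density. This density is positive, and its tail expansion \cite[Section 2.5]{zolotarev} gives
\begin{equation}\label{eq:k}
c(1+|\xi|)^{-1-p}\le k(\xi)\le C(1+|\xi|)^{-1-p},\qquad|k'(\xi)|\le C(1+|\xi|)^{-2-p}.
\end{equation}
By the mean value theorem and $1+|\xi|\le(1+|\xi+\zeta|)(1+|\zeta|)$,
\begin{equation}\label{eq:ratio}
\left|\frac{k(\xi+\zeta)}{k(\xi)}-1\right|\le\frac{C(1+|\zeta|)^5}{1+|\xi|}.
\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:octave}
\int_R^{2R}(1-\cos\xi x)\dd\xi\ge cR\min\{R^2x^2,1\},\qquad R>0,\ x\in\R.
\end{equation}

The proof of the theorem needs two lemmas. The first says that, up to a negligible remainder, memory multiplies the density of one or two coordinates by a smooth factor. The singularities at the origin therefore survive.

\begin{lemma}\label{lem:marginal}
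Let $\B$ be $\eta$-spread, and let $I$ be a set of one or two coordinates. The law of $(Z_i)_{i\in I}$ has the form
\begin{equation}\label{eq:marginal}
e^{-\sum_{i\in I}|t_i|^p}\left(\int e^{\mathrm i\ip\zeta t}\lambda_I(\mathrm d\zeta)\right)\mathrm dt+\varrho_I(\mathrm dt).
\end{equation}
Here $\lambda_I$ is a positive mixture of centered Gaussian laws with covariance at most $C\mathbf I$, and its total mass lies in $[c,C]$. The positive measure $\varrho_I$ has mass at most $e^{-cm}$ and a nonnegative Fourier transform. In particular, the characteristic function of $Z_i$ satisfies
\begin{equation}\label{eq:cf}
ck(\xi)\le\hat g_i(\xi)\le Ck(\xi)+e^{-cm}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $e^{-|t|^p}=\int_0^\infty e^{-St^2}\pi_p(\mathrm dS)$, where $\pi_p$ is the positive $(p/2)$-stable law. Introduce variables $S_1,\dots,S_m$ whose joint law with $Z$ is proportional to
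\[
\exp\Bigl(-\sum_jS_jz_j^2\Bigr)\dd z\prod_j\pi_p(\mathrm dS_j),\qquad z\in E.
\]
The density of $(S_j)_j$ with respect to $\pi_p^{\otimes m}$ is decreasing in every coordinate. By Harris' inequality \cite{harris}, an increasing event is therefore no more likely than under $\pi_p^{\otimes m}$. Choose $\tau$ with $\pi_p((\tau,\infty))\le\eta/4$. By Hoeffding's inequality, with probability at least $1-e^{-cm}$ at most $\eta m/2$ indices $j\notin I$ have $S_j>\tau$. Call this event $\mathcal G$.

Condition on $(S_j)_{j\notin I}$ and integrate out $(S_i)_{i\in I}$. By \eqref{eq:rip}, the restriction map $E\to\R^I$ is onto. Gaussian integration along its fibers shows that $(Z_i)_{i\in I}$ has conditional density
\begin{equation}\label{eq:cavity}
D\exp\Bigl(-\sum_{i\in I}|t_i|^p-R(t)\Bigr),\qquad
R(t)=\min\Bigl\{\sum_{j\notin I}S_jy_j^2:\ y\in E,\ y_I=t\Bigr\},
\end{equation}
where $D$ is a normalizing constant. The function $R$ is a nonnegative quadratic form, so $e^{-R}$ is the characteristic function of a centered Gaussian law.

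On $\mathcal G$, the set $T=I\cup\{j\notin I:S_j>\tau\}$ has at most $\eta m$ elements. By \eqref{eq:rip}, the principal submatrix $\Pi_{TT}$ is at least $\eta\mathbf I$. Let $v\in\R^T$ equal $t$ on $I$ and zero elsewhere. Extend $\Pi_{TT}^{-1}v$ by zeros and apply $\Pi$. The resulting vector $y\in E$ has $y_T=v$ and
\[
|y|^2=v^{\mathsf T}\Pi_{TT}^{-1}v\le|t|^2/\eta.
\]
Hence $R(t)\le\tau|t|^2/\eta$ on $\mathcal G$. This bounds the Gaussian covariance and gives $c\le D\le C$.

Averaging \eqref{eq:cavity} over $\mathcal G$ and over its complement gives the two terms of \eqref{eq:marginal}. Every density \eqref{eq:cavity} is a product of positive definite functions, so its Fourier transform is nonnegative. Finally, $\hat g_i(\xi)=\int k(\xi+\zeta)\lambda_{\{i\}}(\mathrm d\zeta)+\hat\varrho_{\{i\}}(\xi)$, and \eqref{eq:cf} follows from \eqref{eq:k}.
\end{IEEEproof}

The second lemma constructs the eavesdropper's test. It estimates the strength of the singularities twice, at a moderate frequency and in a band of much higher frequencies. The two estimates agree for pure noise. A small dense input lowers only the second.

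\begin{lemma}\label{lem:test}
Let $\B$ be $\eta$-spread and $0<p\le3/2$. There are $c_1,C_1>0$, depending only on $p$ and $\eta$, with the following property. For each fixed $A\ge1$ and all large $n$, there are a set $\mathcal A\subset E$ and a number
\begin{equation}\label{eq:s}
s=\begin{cases}\Theta\bigl(n^{-1/(2p+1)}\bigr),&p<3/2,\\ \Theta\bigl((n\ln n)^{-1/4}\bigr),&p=3/2,\end{cases}
\end{equation}
such that $\PP\{Z\in\mathcal A\}\le C_1/A$, while $\PP\{Z+x\in\mathcal A\}\ge c_1$ for every $x\in E$ with
\begin{equation}\label{eq:range}
|x|^2>ms^2\qquad\text{and}\qquad\sum_i\min\{x_i^2,1\}\le m^{3/5}.
\end{equation}
The constants in \eqref{eq:s} and the threshold for $n$ depend only on $p$, $\eta$, and $A$.
\end{lemma}

\begin{IEEEproof}
\emph{The statistic.} Put $\Xi=m^{1/10}$, $\ell=\lfloor\frac1{40}\log_2m\rfloor$, and
\[
\mathcal I=[2^{-\ell}/s,\,1/s],\qquad W=\int_{\mathcal I}\xi^{-2p}\dd\xi,\qquad Q=\int_{\mathcal I}\xi^{2-2p}\dd\xi,\qquad d_*=\frac{s^2Q}W.
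\]
Choose $s$ so that $ms^4Q=A$. Since $Q=\Theta(s^{2p-3})$ for $p<3/2$ and $Q=\ell\ln2$ for $p=3/2$, this gives \eqref{eq:s}. For large $n$, all frequencies in $\mathcal I$ exceed $\Xi$. Also $d_*\ge4^{-\ell}\ge m^{-1/20}$, so
\begin{equation}\label{eq:sizes}
\frac1\Xi=o(d_*),\qquad\frac{\Xi^5}m=o(d_*^2),\qquad\frac Q{mW^2}=\frac{d_*^2}A.
\end{equation}
Define
\begin{equation}\label{eq:phi}
\varphi(t)=\frac{\cos\Xi t}{k(\Xi)}-\frac1W\int_{\mathcal I}\xi^{-2p}\,\frac{\cos\xi t}{k(\xi)}\dd\xi,
\qquad G(y)=\frac1m\sum_i\varphi(y_i).
\end{equation}
As $\|\varphi\|_\infty$ is polynomial in $m$, the remainders $\varrho_I$ contribute exponentially small amounts to the moments below. We absorb these in the error terms.

\emph{Response to a shift.} For $w\in\R$, let
\[
d_0(w)=1-\cos\Xi w,\qquad d_1(w)=\frac1W\int_{\mathcal I}\xi^{-2p}(1-\cos\xi w)\dd\xi.
\]
We have
\[
\int\frac{\cos\xi(t+w)}{k(\xi)}\,e^{-|t|^p+\mathrm i\zeta t}\dd t=\frac{e^{\mathrm i\xi w}k(\xi+\zeta)+e^{-\mathrm i\xi w}k(\xi-\zeta)}{2k(\xi)}.
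\]
By \eqref{eq:ratio}, uniformly in $w$,
\begin{equation}\label{eq:Psi}
\Psi_w(\zeta)\triangleq\int\varphi(t+w)\,e^{-|t|^p+\mathrm i\zeta t}\dd t=d_1(w)-d_0(w)+O\left(\frac{(1+|\zeta|)^5}\Xi\right).
\end{equation}

Let $x\in E$ satisfy the second condition in \eqref{eq:range}; this allows $x=0$. Put $d(x)=m^{-1}\sum_id_1(x_i)$. Since $d_0(w)\le2\Xi^2\min\{w^2,1\}$, we have $m^{-1}\sum_id_0(x_i)\le2m^{-1/5}\le2/\Xi$. Integrating \eqref{eq:Psi} against the measures $\lambda_{\{i\}}$ of Lemma~\ref{lem:marginal} gives
\begin{equation}\label{eq:mean}
\E G(Z+x)\ge c\,d(x)-C/\Xi.
\end{equation}

\emph{Second moment.} For $i\ne j$, Lemma~\ref{lem:marginal} expresses $\E[\varphi(Z_i+x_i)\varphi(Z_j+x_j)]$, up to the remainder, as $\int\Psi_{x_i}(\zeta_i)\Psi_{x_j}(\zeta_j)\lambda_{\{i,j\}}(\mathrm d\zeta)$. By \eqref{eq:Psi}, its absolute value is at most
\[
C\bigl(d_1(x_i)+d_0(x_i)+1/\Xi\bigr)\bigl(d_1(x_j)+d_0(x_j)+1/\Xi\bigr).
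\]
For $i=j$, note that the density in \eqref{eq:marginal} is at most $C$. Applying Plancherel's theorem to the integral term of $\varphi$ gives
\[
\E\varphi(Z_i+x_i)^2\le\frac C{k(\Xi)^2}+\frac C{W^2}\int_{\mathcal I}\frac{\xi^{-4p}}{k(\xi)^2}\dd\xi\le C\Xi^5+\frac{CQ}{W^2}.
\]
Summing over $i,j$ and using \eqref{eq:sizes}, we obtain for large $n$
\begin{equation}\label{eq:second}
\E G(Z+x)^2\le C\,d(x)^2+Cd_*^2/A.
\end{equation}
In particular, $\E G(Z)^2\le Cd_*^2/A$.

\emph{Detection.} Split $\mathcal I$ into $\ell$ intervals $[R,2R]$. Each has $R\le1/s$, so \eqref{eq:octave} gives
\[
d_1(w)\ge c\,\frac QW\min\{w^2,s^2\}.
\]
If $x$ satisfies both conditions in \eqref{eq:range}, then \eqref{eq:dense} yields $d(x)\ge cd_*$. By \eqref{eq:sizes}, \eqref{eq:mean}, and \eqref{eq:second},
\[
\E G(Z+x)\ge c\,d(x),\qquad\E G(Z+x)^2\le C\,d(x)^2.
\]
The Paley--Zygmund inequality now gives $\PP\{G(Z+x)\ge c_2d_*\}\ge c_1$, where $c_1,c_2>0$ do not depend on $A$. Take $\mathcal A=\{y\in E:G(y)\ge c_2d_*\}$. Markov's inequality applied to $G(Z)^2$ gives $\PP\{Z\in\mathcal A\}\le C_1/A$.
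\end{IEEEproof}

\vspace{2mm}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:spread}]
For $x\in E$, formula \eqref{eq:fourier} gives
\begin{equation}\label{eq:cost}
\E H(Z+x)-\E H(Z)=b_p\sum_i\int_0^\infty\hat g_i(\xi)(1-\cos\xi x_i)\,\xi^{-1-p}\dd\xi.
\end{equation}
Consider any covert code with error probability at most $\epsilon$. We first show that its input has small energy with high probability.

Restricting the integrals to $[1,2]$ and using \eqref{eq:cf} and \eqref{eq:octave}, we see that \eqref{eq:cost} is at least $c\sum_i\min\{x_i^2,1\}$. By \eqref{eq:energy}, $\E\sum_i\min\{X_i^2,1\}=O(\sqrt n)$. Hence $X$ satisfies the second condition in \eqref{eq:range} with probability $1-o(1)$.

Let $q$ be the probability that $X$ satisfies both conditions. Since $X$ is independent of $Z$, Lemma~\ref{lem:test} gives $\PP\{Y\in\mathcal A\}\ge c_1q$. For $A>C_1$, data processing applied to the indicator of $\mathcal A$ yields
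\[
\delta\ge c_1q\ln(A/C_1)-\ln2.
\]
Fix $A$ so large that this forces $q\le(1-\epsilon)/4$. For large $n$ we then have
\[
\PP\{|X|^2>ms^2\}\le(1-\epsilon)/2.
\]

Replace every codeword of energy greater than $ms^2$ by zero. The new code has the same message set, and its error probability is at most $(1+\epsilon)/2$. It need not be covert, since we only apply \eqref{eq:fano} to it. Each of its codewords satisfies
\[
\sum_i(1-\cos\xi x_i)\le2m\min\{\xi^2s^2,1\},\qquad\sum_i|x_i|^p\le ms^p\le m.
\]
By \eqref{eq:fano}, \eqref{eq:cost}, and the upper bound in \eqref{eq:cf},
\[
\frac{1-\epsilon}2\ln|\mathcal M|\le\ln2+me^{-cm}+Cm\int_0^\infty\frac{\min\{\xi^2s^2,1\}}{\xi^{1+p}(1+\xi)^{1+p}}\dd\xi.
\]
The integral is $O(s^2)$ for $p>1/2$, $O(s^2\ln(1/s))$ for $p=1/2$, and $O(s^{2p+1})$ for $p<1/2$. By \eqref{eq:s} and $m\le n/\eta$, the right side is $O(r_p(n))$ in every case.
\end{IEEEproof}

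\vspace{2mm}
Theorems~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:spread} together give the result announced in the Introduction.

\begin{corollary}
Fix $\delta>0$ and $\epsilon\in(0,1)$. With the infimum taken over all matrices $\B$ of rank $n$ in \eqref{eq:B},
\[
\inf_{\B}K_n(\delta,\epsilon)=\begin{cases}\Theta(r_p(n)),&p>1/2,\\ O(r_p(n)),&0<p\le1/2.\end{cases}
\]
For any $a>1$, the same estimates hold with probability tending to one for an $\lceil an\rceil\times n$ matrix with independent standard Gaussian entries. In particular, $K_n(\delta,\epsilon)=\Theta(\sqrt n)$ for every sequence of matrices if, and only if, $p>3/2$.
\end{corollary}

\begin{remark}
The two thresholds come from the local behavior of $V(t)=|t|^p$. The derivative $V'$ is square integrable near zero exactly when $p>1/2$, and in that range a weak dense signal gives the receiver information proportional to its energy. The distributional derivative $V''$ is square integrable near zero exactly when $p>3/2$, and in that range the eavesdropper gains no order advantage from the singularities.
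\end{remark}

\section{Future Work}\label{sec:future}

At $p=1/2$ we have proved the upper bound $O(\ln n)$ but no matching lower bound. For the least favorable memory we have found the order of the throughput when $p>1/2$, but not its leading constant. Our spread matrices are chosen separately for each blocklength, and it would be useful to know which exponents arise from a fixed bank of time-invariant filters. It also remains to prove an analogue of Theorem~\ref{thm:spread} when covertness is measured in total variation.

\end{document}
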